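\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Gap}{DualGap}
\DeclareMathOperator{\Reg}{Reg}

\title{A Short Convergence Proof for the\\ Local Adaptive Stochastic Extragradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LocalAdaSEG, due to Liao, Shen, Duan, Kolar and Tao, solves stochastic convex-concave minimax problems on several workers that choose their own learning rates and occasionally average their iterates. Its two main guarantees, one for nonsmooth and one for smooth problems, were proved separately. We derive both from one inequality with explicit constants, whose proof is self-contained and takes about a page. The proof treats each iteration as an ordinary projected gradient step. It needs neither the extragradient inequality, nor the AdaGrad summation lemmas, nor a stopping time, and it shows that the guarantee for smooth problems holds without smoothness. An example shows that the logarithmic factor in our nonsmooth bound cannot be removed.
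\end{abstract}

\section{Introduction}

Zero-sum games and robust learning lead to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),
\end{equation}
where $\mathcal X$ and $\mathcal Y$ are compact convex subsets of Euclidean spaces, and $F$ is Lipschitz, convex in $x$, concave in $y$, and accessible only through stochastic subgradients. Liao et al.\ \cite{liao} introduced LocalAdaSEG for this problem. Each of $M$ workers runs $T$ extragradient iterations \cite{korp} with the adaptive learning rate of Bach and Levy \cite{bl}, and a server periodically averages the iterates. The main results of \cite{liao} are its Theorems~1 and~2, which bound the expected duality gap in the nonsmooth and smooth cases.

\textbf{Three features} make that analysis long. First, it starts from the extragradient inequality, which splits the error into four sums, and these are estimated differently for the two theorems. Second, the learning rate lags one iteration behind the quantities it must control, and two summation lemmas from \cite{bl} are imported to absorb the lag. Third, in the smooth case each worker's run is cut at a random time that depends on the smoothness constant, and the two pieces are treated separately. This raises a question.

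\begin{center}
\emph{Do both guarantees follow from one elementary estimate?}
\end{center}

They do. The contributions are as follows.

\medskip\noindent\textbf{One proof for both theorems.}
We charge each stochastic gradient to the point where the iteration ends, rather than to the point where the gradient was sampled. These charges telescope. The discrepancy between the two points costs one application of Cauchy--Schwarz. The resulting Theorem~\ref{thm:main} implies both theorems of \cite{liao}. Its whole proof is Appendix~\ref{app:main}.

\medskip\noindent\textbf{Fewer assumptions.}
The smoothness assumption of \cite[Theorem~2]{liao} can be deleted, along with the term of the bound that contains the smoothness constant. Underestimating the gradient bound at initialization costs only a logarithm.

\medskip\noindent\textbf{Two complements.}
A few more lines give the remaining convergence theorem of \cite{liao}, stated in its appendix. We also show that the factor $\sqrt{\log T}$ in our nonsmooth bound is necessary for this algorithm. The main proof uses neither complement.

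\section{Related Work}

The only earlier proof of these guarantees that we know is the one in \cite{liao}, which follows the single-worker analysis of \cite{bl}. Table~\ref{tab} compares it with ours. We keep two of its parts, and prove them again. One is the standard reduction from the duality gap to regret \cite{nem,jnt}. The other is the observation of Liao et al.\ that averaging with inverse learning rates as weights preserves the telescoping sum of online gradient descent \cite{zink}.

The closest work in technique is that of Ene, Nguyen and Vladu \cite{env}. They write movement-based learning rates as a product, and bound the total squared movement of the iterates by its logarithm. Wang and Yurtsever \cite{wy} give a simplified analysis of such rates for composite minimization, with an arbitrary base learning rate. Lemma~\ref{lem} below is a version of the estimate in \cite{env}. Pairing it with Cauchy--Schwarz is also familiar from these papers and from the nonsmooth analyses in \cite{bl,liao}. What we add is that this estimate and one projection inequality already give both distributed theorems, so that the separate argument for smooth problems can be dropped.

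Ene and Nguyen \cite{en} and Chakraborty et al.\ \cite{crsn} obtain single-worker rates without logarithms. They use different learning rates, so their results do not cover LocalAdaSEG.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Ingredient & \cite[Thm.~1]{liao} & \cite[Thm.~2]{liao} & Here (both)\\
\midrule
Reduction to regret, weighted telescoping & yes & yes & yes\\
Logarithmic bound on the movement & yes & yes & yes\\
Summation lemmas of \cite{bl} & one & two & none\\
Extragradient inequality & yes & yes & no\\
Smoothness and a second noise sequence & no & yes & no\\
Splitting the run at a random time & no & yes & no\\
\bottomrule
\end{tabular}
\caption{What the proofs use.}\label{tab}
\end{table}

\section{Methodology}

\subsection{Notations and Assumptions}

Let $\cZ=\mathcal X\times\mathcal Y$, and let $\Pi$ be the Euclidean projection onto $\cZ$. The algorithm makes its first query at the origin, so $0\in\cZ$, as is implicit in \cite{liao}. The error of $\bar z=(\bar x,\bar y)\in\cZ$ is
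\[
\Gap(\bar z)=\max_{(x,y)\in\cZ}\{F(\bar x,y)-F(x,\bar y)\}.
\]
An oracle call at $z$ returns a random vector $\tilde G(z)$ whose mean $\bar G(z)$ lies in $\partial_xF(z)\times(-\partial_yF(z))$. All workers use the same oracle, and every call draws a fresh independent sample. The assumptions are those of \cite{liao}.

\begin{assumption}[Bounded Domain]\label{as:D}
$\frac12\|z\|^2\le D^2$ on $\cZ$. In particular, $\|z-z'\|^2\le 8D^2$ for $z,z'\in\cZ$.
\end{assumption}
\begin{assumption}[Bounded Stochastic Gradients]\label{as:G}
$\|\tilde G(z)\|\le G$ almost surely, for $z\in\cZ$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
$\E\|\tilde G(z)-\bar G(z)\|^2\le\sigma^2$ for $z\in\cZ$.
\end{assumption}

The next assumption is not used for the main theorem.

\begin{assumption}[Smoothness]\label{as:L}
$\|\bar G(z)-\bar G(z')\|\le L\|z-z'\|$ for $z,z'\in\cZ$.
\end{assumption}

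\subsection{The LocalAdaSEG Algorithm}

The inputs are $D$, a guess $G_0>0$ for $G$, a base learning rate $\alpha>0$, the number of workers $M$, the communication interval $K$, and the number of rounds $R$. Put $T=KR$ and $v_0^m=0$. At each time $t=1,\dots,T$, worker $m$ does the following.

\medskip\noindent\textbf{Learning rate.} It computes
\begin{equation}\label{eq:rate}
\eta_t^m=\frac{\alpha D}{S_t^m},\qquad
S_t^m=\Big(G_0^2+\sum_{\tau<t}\frac{(d_\tau^m)^2}{5(\eta_\tau^m)^2}\Big)^{1/2}.
\end{equation}

\noindent\textbf{Periodic averaging.} It takes the starting point
\begin{equation}\label{eq:avg}
u_t^m=\frac{\sum_{j=1}^M v_{t-1}^j/\eta_t^j}{\sum_{j=1}^M 1/\eta_t^j}
\quad\text{if $K$ divides $t-1$},\qquad
u_t^m=v_{t-1}^m\quad\text{otherwise}.
\end{equation}

\noindent\textbf{Extragradient step.} It sets
\begin{align*}
h_t^m&=\tilde G(u_t^m), & z_t^m&=\Pi(u_t^m-\eta_t^mh_t^m),\\
g_t^m&=\tilde G(z_t^m), & v_t^m&=\Pi(u_t^m-\eta_t^mg_t^m),
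\end{align*}
and records the movement $d_t^m=(\|z_t^m-u_t^m\|^2+\|z_t^m-v_t^m\|^2)^{1/2}$.

\medskip
The output is $\bar z=\frac1{MT}\sum_{m,t}z_t^m$. This is Algorithm~1 of \cite{liao}, where $u_t^m$, $v_t^m$ and $h_t^m$ are called $\tilde z^{m,*}_{t-1}$, $\tilde z_t^m$ and $M_t^m$.

\subsection{Convergence Results}

Define
\[
\gamma=\max\Big\{\frac G{G_0},\frac{G_0}G\Big\},\qquad
\Lambda=\log_2(1+\gamma^2T),\qquad
V_m=\Big(\sum_{t=1}^T\big(\|g_t^m\|^2+\|h_t^m\|^2\big)\Big)^{1/2}.
\]
The workers are exchangeable, so $\cV=\E V_m$ does not depend on $m$. It is the quantity $\cV_1(T)$ of \cite{liao}. As in that paper, $\tilde O$ suppresses absolute constants and logarithms of $T$ and of the problem parameters. Proofs are in Appendix~\ref{app}.

\begin{theorem}[Main Bound]\label{thm:main}
Under Assumptions \ref{as:D}--\ref{as:var}, for every $0<\alpha\le1$,
\[
\E\Gap(\bar z)\le
\frac{\sqrt2\,\sigma D}{\sqrt{MT}}
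+\frac{4D(G_0+\cV)}{\alpha T}
+\frac{4D\cV\sqrt\Lambda}{T}.
\]
\end{theorem}

Since $G_0\le\gamma G$ and $\cV\le G\sqrt{2T}$, the two main theorems of \cite{liao} follow by substituting their values of $\alpha$.

\begin{corollary}[Theorems 1 and 2 of \cite{liao}]\label{cor}
Let Assumptions \ref{as:D}--\ref{as:var} hold.
\begin{enumerate}
\item[(i)] If $\alpha=1$, then
\[
\E\Gap(\bar z)\le
\frac{\sqrt2\,\sigma D}{\sqrt{MT}}+\frac{4\gamma GD}{T}
+\frac{4\sqrt2\,GD(1+\sqrt\Lambda)}{\sqrt T}
=\tilde O\Big(\frac{\gamma GD}{\sqrt T}+\frac{\sigma D}{\sqrt{MT}}\Big).
\]
\item[(ii)] If $\alpha=1/\sqrt M$, then
\begin{align*}
\E\Gap(\bar z)&\le
\frac{\sqrt2\,\sigma D}{\sqrt{MT}}
+\frac{4D(\sqrt M+\sqrt\Lambda)\cV}{T}
+\frac{4\gamma GD\sqrt M}{T}\\
&=\tilde O\Big(\frac{\sigma D}{\sqrt{MT}}+\frac{D\sqrt M\,\cV}{T}+\frac{\gamma GD\sqrt M}{T}\Big).
\end{align*}
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison]
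The $\tilde O$ bound in (i) is \cite[Theorem~1]{liao}. Part (ii) strengthens \cite[Theorem~2]{liao}, which also requires Assumption~\ref{as:L} and has the additional term $\gamma^2LD^2/(\sqrt M\,T)$. The proof of that theorem in \cite{liao} ends with a factor $\gamma$ on the noise term, although its statement has none. Part (ii) gives the noise term as stated.
\end{remark}

Smoothness does matter if one wants a bound that is free of $\cV$.

\begin{theorem}[Large Base Learning Rate]\label{thm:large}
Under Assumptions \ref{as:D}--\ref{as:L}, for every $\alpha\ge1$,
\[
\E\Gap(\bar z)\le
\frac{\sqrt2\,\sigma D}{\sqrt{MT}}+\frac{4DG_0}{\alpha T}
+\frac{16\alpha^2LD^2\Lambda}{T}+\frac{8\alpha\sigma D\sqrt\Lambda}{\sqrt T}.
\]
\end{theorem}

\begin{remark}[The appendix theorem of \cite{liao}]
Let $0<\epsilon<\frac12$, $T\ge M^{1/(2\epsilon)}$ and $\alpha=T^\epsilon/\sqrt M$. Then $\alpha\ge1$, and the bound becomes
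\[
\tilde O\Big(\frac{\sigma D}{\sqrt{MT^{1-2\epsilon}}}+\frac{LD^2}{MT^{1-2\epsilon}}+\frac{\gamma GD\sqrt M}{T^{1+\epsilon}}\Big).
\]
Each term is at most the corresponding term of the $\cV$-free theorem in the appendix of \cite{liao}.
\end{remark}

\paragraph{Idea of the proof of Theorem~\ref{thm:main}.}
We must bound the sum of
\[
\langle g_t^m,z_t^m-z\rangle=\langle g_t^m,v_t^m-z\rangle+\langle g_t^m,z_t^m-v_t^m\rangle.
\]
The first terms telescope, because $v_t^m$ comes from a projected step along $-g_t^m$. An extragradient analysis would next subtract $h_t^m$ from $g_t^m$ in the second term and look for cancellation. None is needed, because the bound we want already contains $\cV$. The learning rate forces $\sum_t(d_t^m)^2\le16D^2\Lambda$, so the second terms of worker $m$ add up to at most $4DV_m\sqrt\Lambda$.

\section{An Example}

For $\gamma=1$ and $\sigma=0$, Corollary~\ref{cor}(i) gives the rate $GD\sqrt{\log T/T}$. No analysis of this algorithm can improve that order in the worst case.

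\begin{proposition}\label{prop}
For all $M,K,R$ with $T=KR\ge2$, there is an instance of \eqref{eq:problem} with $G=D=1$ and $\sigma=0$ on which LocalAdaSEG with $G_0=\alpha=1$ has $\Gap(\bar z)=\frac12\sqrt{\ln T/T}$.
\end{proposition}

The instance is $F(x,y)=|x|$ on a thin rectangle. Projection shortens every step, so the learning rate decays too slowly to stop the iterates from jumping between the two sides.

\paragraph{Limitations.}
Like the theorems of \cite{liao}, ours concern workers with a common oracle. They do not depend on $K$, so they show no benefit from communication. Also, Corollary~\ref{cor}(ii) gives a linear speed-up only when $\cV$ is small. If the oracle has variance at least $\sigma_0^2>0$ at every point, then $2T\sigma_0^2\le\E V_m^2\le G\sqrt{2T}\,\cV$. In that case the term $D\sqrt M\,\cV/T$ has order $\sqrt{M/T}$, both here and in \cite{liao}.

\section{Conclusion}

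Both main guarantees for LocalAdaSEG follow from the regret bound of projected gradient descent and a logarithmic bound on the movement of the iterates. The extragradient structure and smoothness enter only when one removes $\cV$ from the bound. Showing a gain from more frequent communication would need a further idea, since the present argument uses only that averaging does not increase a potential.

\appendix
\section{Proof of Theorems}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

All iterates lie in $\cZ$, by convexity. We use two textbook properties of $\Pi$. It is $1$-Lipschitz, and $p=\Pi(u-\eta a)$ satisfies $\langle u-\eta a-p,z-p\rangle\le0$ for all $z\in\cZ$. The latter can be rewritten as
\begin{equation}\label{eq:proj}
\langle a,p-z\rangle\le\frac{\|u-z\|^2-\|p-z\|^2-\|u-p\|^2}{2\eta}.
\end{equation}
We omit the superscript $m$ when only one worker is involved.

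\begin{lemma}\label{lem}
For every $\alpha>0$ and every worker $m$, almost surely,
\[
S_T\le G_0+V_m
\qquad\text{and}\qquad
\sum_{t=1}^Td_t^2\le16\max\{1,\alpha^2\}D^2\Lambda.
\]
\end{lemma}

\begin{proof}
Since $\Pi$ is $1$-Lipschitz and fixes $u_t$,
\[
d_t^2/\eta_t^2\le\|h_t\|^2+\|g_t-h_t\|^2\le2\|g_t\|^2+3\|h_t\|^2.
\]
Hence $S_T^2\le S_{T+1}^2\le G_0^2+\min\{V_m^2,G^2T\}$, which gives the first claim. Next, \eqref{eq:rate} says that
\begin{equation}\label{eq:product}
\frac{S_{t+1}^2}{S_t^2}=1+\frac{d_t^2}{5\alpha^2D^2}.
\end{equation}
The number $q_t=d_t^2/(16\max\{1,\alpha^2\}D^2)$ lies in $[0,1]$ by Assumption~\ref{as:D}. Therefore $2^{q_t}\le1+q_t\le S_{t+1}^2/S_t^2$. Multiplying over $t$ gives $2^{\sum_tq_t}\le S_{T+1}^2/G_0^2\le1+\gamma^2T$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: from the gap to regret.}
Put
\[
\Reg=\max_{z\in\cZ}\sum_{m,t}\langle g_t^m,z_t^m-z\rangle,
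\qquad e_t^m=\bar G(z_t^m)-g_t^m.
\]
For $z=(x,y)$ and $z'=(x',y')$ in $\cZ$, adding the subgradient and supergradient inequalities at $z'$ gives $F(x',y)-F(x,y')\le\langle\bar G(z'),z'-z\rangle$. Sum this over $z'=z_t^m$, and use Jensen's inequality and $\|z\|\le\sqrt2D$. We obtain
\[
MT\,\Gap(\bar z)\le\Reg+\sum_{m,t}\langle e_t^m,z_t^m\rangle+\sqrt2D\,\Big\|\sum_{m,t}e_t^m\Big\|.
\]
Ordered by time and then by worker, the $e_t^m$ are martingale differences, and $z_t^m$ is determined before $g_t^m$ is drawn. So the middle term has mean zero, and $\E\|\sum e_t^m\|^2=\sum\E\|e_t^m\|^2\le MT\sigma^2$. Thus
\begin{equation}\label{eq:reduction}
\E\Gap(\bar z)\le\frac{\sqrt2\,\sigma D}{\sqrt{MT}}+\frac{\E\Reg}{MT}.
\end{equation}

\textbf{Step 2: telescoping.}
Fix $z\in\cZ$, set $1/\eta_0^m=0$, and write
\[
\Delta_t^m=\frac{\|u_t^m-z\|^2-\|v_t^m-z\|^2}{2\eta_t^m}.
\]
At every time $t$,
\[
\sum_m\frac{\|u_t^m-z\|^2}{2\eta_t^m}
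\le\sum_m\frac{\|v_{t-1}^m-z\|^2}{2\eta_t^m}
\le\sum_m\frac{\|v_{t-1}^m-z\|^2}{2\eta_{t-1}^m}
+4D^2\sum_m\Big(\frac1{\eta_t^m}-\frac1{\eta_{t-1}^m}\Big).
\]
The first inequality is Jensen's inequality for the weights in \eqref{eq:avg} when the workers average, and is an equality otherwise. The second holds because $1/\eta_t^m$ is nondecreasing in $t$ and $\|v_{t-1}^m-z\|^2\le8D^2$. Subtracting $\sum_m\|v_t^m-z\|^2/(2\eta_t^m)$ and summing over $t$ gives
\begin{equation}\label{eq:telescope}
\sum_{m,t}\Delta_t^m\le\sum_m\frac{4D^2}{\eta_T^m}=\frac{4D}{\alpha}\sum_mS_T^m.
\end{equation}

\textbf{Step 3: the regret.}
By \eqref{eq:proj}, $\langle g_t^m,v_t^m-z\rangle\le\Delta_t^m$. Since $\|z_t^m-v_t^m\|\le d_t^m$, it follows that
\[
\langle g_t^m,z_t^m-z\rangle\le\Delta_t^m+\|g_t^m\|\,d_t^m.
\]
Sum over $m$ and $t$. Then \eqref{eq:telescope}, Cauchy--Schwarz and Lemma~\ref{lem} with $\alpha\le1$ give
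\[
\Reg\le\sum_m\Big(\frac{4D(G_0+V_m)}{\alpha}+4DV_m\sqrt\Lambda\Big).
\]
Take expectations and substitute into \eqref{eq:reduction}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}

\begin{proof}
Inequalities \eqref{eq:reduction} and \eqref{eq:telescope} hold for every $\alpha>0$, so only Step~3 changes. Apply \eqref{eq:proj} to $v_t$ with comparison point $z$, and to $z_t$ with comparison point $v_t$. Adding the two gives the usual extragradient inequality \cite{nem}:
\begin{equation}\label{eq:eg}
\langle g_t,z_t-z\rangle\le\Delta_t-\frac{d_t^2}{2\eta_t}+\|g_t-h_t\|\,d_t.
\end{equation}
By \eqref{eq:product} and $\sqrt{1+s}\le1+s/2$, for $\alpha\ge1$ we have
\[
\frac{4D}{\alpha}(S_{t+1}-S_t)\le\frac{2d_t^2}{5\alpha^2\eta_t}\le\frac{d_t^2}{2\eta_t}.
\]
So the negative terms in \eqref{eq:eg} pay for all the growth of $S_t$ in \eqref{eq:telescope}, and
\[
\Reg\le\frac{4MDG_0}{\alpha}+\sum_{m,t}\|g_t^m-h_t^m\|\,d_t^m.
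\]
Let $\zeta_t=(g_t-\bar G(z_t))-(h_t-\bar G(u_t))$. Then $\E\|\zeta_t\|^2\le4\sigma^2$, and smoothness gives $\|g_t-h_t\|\le Ld_t+\|\zeta_t\|$. If $B$ is a deterministic bound on $\sum_td_t^2$, Cauchy--Schwarz yields
\begin{equation}\label{eq:B}
\E\sum_t\|g_t-h_t\|\,d_t\le LB+2\sigma\sqrt{TB}.
\end{equation}
Take $B=16\alpha^2D^2\Lambda$ from Lemma~\ref{lem}, and substitute into \eqref{eq:reduction}.
\end{proof}

\begin{remark}[Placement of the logarithm]
The calculation in \cite{liao} puts its logarithms on the $\sigma$ and $L$ terms rather than on $\cV$. That variant also follows. Since $d_t^2/(5\alpha^2D^2)\le G^2/S_t^2\le\gamma^2$, the proof of Lemma~\ref{lem} works with $q_t=d_t^2/(5\gamma^2\alpha^2D^2)$ and gives $B=5\gamma^2\alpha^2D^2\Lambda$. Under Assumption~\ref{as:L}, inequalities \eqref{eq:eg} and \eqref{eq:B} then allow the last term of Theorem~\ref{thm:main} to be replaced by $(LB+2\sigma\sqrt{TB})/T$.
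\end{remark}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Let $w=\frac12\sqrt{\ln T/T}$ and $r=\sqrt{2-w^2}$. Take $\mathcal X=[-w,w]$, $\mathcal Y=[-r,r]$ and $F(x,y)=|x|$, so that $\max_{\cZ}\frac12\|z\|^2=1$. The oracle returns $(1,0)$ if $x\ge0$, and $(-1,0)$ otherwise.

The second coordinate of every iterate is $0$, so $d_t^2\le8w^2$. By \eqref{eq:product}, $S_t^2\le e^{8w^2T/5}=T^{2/5}$ for $t\le T$. Hence
\[
(2w/\eta_t)^2=4w^2S_t^2\le T^{-3/5}\ln T\le\frac5{3e}<1.
\]
So $\eta_t>2w$. Whenever the first coordinate of $u_t$ lies in $[0,w]$, we therefore get $z_t=(-w,0)$ and $v_t=(w,0)$. This condition holds at $t=1$ and is preserved by \eqref{eq:avg}, so it holds for all workers at all times. Thus $\bar z=(-w,0)$ and $\Gap(\bar z)=w$.
\end{proof}

\end{document}
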